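# Local SGD Learns Its Own Learning Rate: Norm Collapse in a Weight-Normalized Two-layer Network

Claude

*Autonomous unpublished manuscript*

## Abstract

On one machine, SGD can only lengthen a normalized weight vector, so the effective learning rate can only fall. We show that model averaging can reverse this. We study local SGD on the weight-normalized two-layer ReLU network with Gaussian input, with $N$ machines, $I$ local steps and batch size $b$, and let the machines' teachers differ by an arbitrarily small amount. There is a sharp transition at

$$Nb(I-1)=(d+1)\big(1+\|a^*\|_4^4/\|a^*\|^4\big)-1,$$

where $d$ is the filter dimension and $a^*$ is the teacher's output layer. Below it, decaying step sizes give convergence to the global minimum. Above it, the norm collapses, and with step sizes proportional to $r^{-1/2}$ in round $r$ the algorithm converges to the minimum with probability zero. We also determine where the collapse stops. From any sufficiently small constant learning rate, the effective rate climbs to the unique root of an explicit equation. Far above the transition, this root approaches the optimal step size of single-machine SGD. The law for the norm holds for general scale-invariant losses.

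## 1 Introduction

Local SGD is the basic algorithm of federated learning, and the networks it trains usually contain normalized layers. The loss is then unchanged when a weight vector $v$ is rescaled, and a step of size $\eta$ turns $v$ at the *effective rate* $\eta/\|v\|^2$. Each stochastic gradient is orthogonal to $v$, so on one machine $\|v\|$ never decreases. This is the basis of the automatic rate tuning proved by Arora, Li and Lyu [1].

Bao, Shehu and Liu [2] analyze local SGD on the network

$$f(Z,v,a)=\sum_{j=1}^k a_j\,\frac{(Z_j^\top v)_+}{\|v\|},\qquad Z_1,\dots,Z_k\overset{\text{iid}}\sim\mathcal N(0,\mathbf I_d),\tag{1}$$

with one teacher shared by all machines. They need a lower bound on $\|v\|$. Their Lemma 13 supplies one, but only for about $\eta^{-2}/(I+\sqrt{Id})$ steps, whereas on one machine the bound is trivial and permanent. This suggests a question:

**Can averaging really shrink a normalized weight, and if so, what learning rate does local SGD end up using?**

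We answer both parts when the machines' teachers differ slightly. Our contributions are as follows.

1. For general scale-invariant losses, we show that near a minimizer $\|v\|^4$ changes by $2\eta^2[\sigma^2/N-(I-1)\zeta^2]$ per step, to leading order. Here $\sigma^2$ is the gradient noise and $\zeta^2$ is the heterogeneity. When the bracket is negative, the norm collapses on the time scale at which the bound in [2] expires (Theorem 1).

2. For network (1) we compute the transition exactly. Its location does not depend on how small the disagreement between teachers is. For slowly decaying steps, it separates convergence from almost sure non-convergence (Theorem 2).

3. Above the transition, the effective rate rises to an explicit value that is independent of $\eta$ to leading order. If a round uses $\omega$ times the critical number of samples, this value lies between $1-1/\omega$ and $1$ times the optimal single-machine step (Theorem 3).

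## 2 Related Work

**Normalization and scale invariance.** Norm growth and its effect on the learning rate are studied in [1, 3, 4]. Explicit weight decay can balance this growth [5], and [6] studies the drift of SGD along more general symmetries. Our algorithm has no weight decay. Du et al. [7] argue from the single-machine recursion that normalization keeps federated weight norms near their initial values. Theorem 1 shows that this can fail over many rounds. That a single averaging of distant networks shrinks their activations was observed in [8].

**Federated optimization.** For smooth strongly convex objectives, the bias of local SGD vanishes with the step size [9]. Mangold et al. [10] give its exact first-order expansion. These results need a global smoothness constant, which scale-invariant losses lack. Gu et al. [11] identify a drift of local SGD on the time scale $\eta^{-2}$ for identically distributed data. The shrinking studied here comes from heterogeneity.

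**Meta-learning.** Local SGD coincides with Reptile, whose updates are sensitive to inner products of successive gradients [12, 13]. Hypergradient descent [14] and Meta-SGD [15] learn a step size through an added update rule. We show that plain averaging does so with no added rule, and we compute the result.

**The two-layer model.** The landscape of (1) is described by Du et al. [16], and convergence with a common teacher is studied in [2, 16, 17]. Our proofs use standard tools of stochastic approximation: the Robbins–Siegmund theorem [18] and averaging through a Poisson equation [19].

## 3 Notations and Problem Setup

Write $w=v/\|v\|$ and $x=(w,a)\in\mathcal M=\mathbb S^{d-1}\times\mathbb R^k$, with $d\ge2$. Gradients on $\mathcal M$ are tangential and distances are Euclidean. Constants $c,C>0$ may change between lines and may depend on $d,k,N,I,b$ and the losses.

Fix $x^*=(w^*,a^*)$ with $a^*\ne0$. Fix vectors $u_i\perp w^*$ with $\sum_iu_i=0$ and $\frac1N\sum_i\|u_i\|^2=1$, so that $N\ge2$. Machine $i$ has the teacher filter and loss

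$$w_i^*=\frac{w^*+\epsilon u_i}{\|w^*+\epsilon u_i\|},\qquad L_i(x)=\tfrac12\,\mathbb E\big(f(Z,w,a)-f(Z,w_i^*,a^*)\big)^2 .$$

The objective is $L=\frac1N\sum_iL_i$. The setting of [2] is $\epsilon=0$.

**Algorithm (local SGD).** Start with $\|v_0\|=1$. In round $r=0,1,\dots$:

1. Each machine copies $(v_r,a_r)$.
2. Each machine takes $I$ SGD steps on both layers, using $b$ fresh samples per step and step size $\eta_r=\eta(r+1)^{-\gamma}$, where $\gamma\in[0,1]$.
3. The server averages the results to obtain $(v_{r+1},a_{r+1})$.

We write

$$h_r=\eta_r/\|v_r\|^2,\qquad Y_r=\|v_r\|^4,\qquad S_r=\textstyle\sum_{j<r}\eta_j^2,$$

and $\mathbb E_r$ for expectation given the history before round $r$. Theorem 1 holds for any losses with the following properties. Appendix C verifies them for (1).

**Assumption 1.** A minibatch on machine $i$ returns the gradient $(G/\|v\|,A)$, where $G\perp v$ and the law of $(G,A)$ depends only on $i$ and $x$. The mean of $(G,A)$ is $\nabla L_i(x)$, and $L_i\in C^2(\mathcal M)$. Every moment of $(G,A)$ is bounded by a polynomial in $\|a\|$, and $\mathbb E\|G\|^2$ is continuous in $x$. Almost surely no $v_r$ vanishes.

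Put $g_i=\nabla_wL_i$ and $g=\nabla_wL$. With $G_i$ denoting $G$ on machine $i$, define the following functions of $x$:

$$\zeta^2=\frac1N\sum_i\|g_i-g\|^2,\qquad\sigma^2=\frac1N\sum_i\mathbb E\|G_i-g_i\|^2,\qquad\kappa=(I-1)\zeta^2-\frac{\sigma^2}N-\|g\|^2 .$$

## 4 Theoretical Analysis

### 4.1 Exact Dynamic of the Norm

Let $v_0^i,\dots,v_I^i$ be the local iterates of round $r$. Put $\Delta_t^i=(v_{t+1}^i-v_t^i)/\|v_r\|$ and $\Delta=\frac1N\sum_{i,t}\Delta_t^i$.

**Lemma 1.** *We have $\|v_{r+1}\|^2=(1+Q_r)\|v_r\|^2$, where*

$$Q_r=\|\Delta\|^2-\frac2N\sum_{i=1}^N\sum_{t<t'}\langle\Delta_t^i,\Delta_{t'}^i\rangle .\tag2$$

*Proof.* Since $\Delta_{t'}^i\perp v_{t'}^i$, we have $\langle w_r,\Delta_{t'}^i\rangle=-\sum_{t<t'}\langle\Delta_t^i,\Delta_{t'}^i\rangle$. Substitute this into $1+Q_r=\|w_r+\Delta\|^2$. ∎

The first term is the familiar growth. The second exists only when $I\ge2$. It raises the effective rate when a machine's successive steps agree, and lowers it when they oppose each other. Hypergradient descent [14] implements this kind of feedback by design.

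### 4.2 The Collapse Threshold

**Theorem 1 (General scale-invariant losses).** *Under Assumption 1, let $x^\circ$ be a local minimizer of $L$ with positive definite Hessian, and let $\kappa^\circ=\kappa(x^\circ)$. In (1) and (2), suppose that the gradient flow of $L$ on $\mathcal M$ from $x_0$ converges to $x^\circ$.*

*(1) Let $\gamma\le1/2$ and $0<S'<S$, with $2I\kappa^\circ S<1$. As $\eta\to0$, in probability,*

$$\max_{S_r\le S}\Big|\,\|v_r\|^4-(1-2I\kappa^\circ S_r)\Big|\to0,\qquad\max_{S'\le S_r\le S}\|x_r-x^\circ\|\to0 .$$

*(2) If $\gamma>1/2$, or if $\gamma>0$ and $\kappa^\circ<0$, then $\mathbb P(x_r\to x^\circ,\ \inf_r\|v_r\|\ge1/2)\to1$ as $\eta\to0$.*

*(3) If $\kappa^\circ>0$, there are $\rho,\bar h>0$ with the following property. For every initial point, every $\eta>0$ and every $\gamma\in(0,1/2]$, almost surely infinitely many rounds have $\|x_r-x^\circ\|>\rho$ or $h_r>\bar h$.*

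With a constant step and $\kappa^\circ>0$, the norm therefore runs out after about $1/(2\kappa^\circ\eta^2)$ local steps. The loss gives no warning, because the model stays near the minimizer while the norm shrinks. This does not contradict [2], where $\zeta=\sigma=0$ at the minimizer.

**Proof sketch of Theorem 1.** Taking expectations in (2) gives $\mathbb E_rQ_r\approx-Ih_r^2\kappa(x_r)$. Since $Y_rh_r^2=\eta_r^2$, the drift of $Y_r$ is about $-2I\eta_r^2\kappa(x_r)$. The main work is to confine $x_r$ while the two layers move at different, random rates. Appendix B gives the proof.

For the network, both $\zeta^2$ and $\sigma^2$ have order $\epsilon^2$, so $\epsilon$ drops out of the sign of $\kappa^\circ$. Define

$$n_c=(d+1)\Big(1+\frac{\|a^*\|_4^4}{\|a^*\|^4}\Big)-1\ \in(d,\,2d+1].$$

From now on we assume $Nb(I-1)\ne n_c$.

**Theorem 2 (Sharp threshold).** *For network (1) and every sufficiently small $\epsilon>0$, the objective has a unique global minimizer $x^\circ$. Its Hessian is positive definite, and $\kappa^\circ$ has the sign of $Nb(I-1)-n_c$. Let $\gamma\in(0,1]$.*

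*(1) If $Nb(I-1)<n_c$ or $\gamma>1/2$, then from every $x_0$ in the gradient-flow basin of $x^\circ$ we have $\mathbb P(x_r\to x^\circ)\to1$ as $\eta\to0$.*

*(2) If $Nb(I-1)>n_c$ and $\gamma\le1/2$, then almost surely $\limsup_rL(x_r)\ge\min L+c_\epsilon$. The constant $c_\epsilon>0$ does not depend on $\eta$, $\gamma$ or the initial point.*

The proof is in Appendix C. Minibatch SGD has $I=1$, so it always falls under part (1). The failure in part (2) is due to the norm alone. If the server rescales each $v_r$ to unit length, then $Y_r\equiv1$, and Appendix B gives the conclusion of part (1) for all $N,I,b$.

### 4.3 Self-tuning of the Learning Rate

We now take $I\ge2$ and a constant step, and find where the collapse stops. Put

$$\lambda=\tfrac12\|a^*\|^2,\qquad\nu=n_c/b,\qquad s=\lambda h,\qquad q=1-s,\qquad m=q^2+\nu s^2 .$$

With $a=a^*$, one linearized SGD step of effective size $h$ multiplies the expected squared distance to the machine's own teacher by $m$; see (C.3). The best step for one machine is therefore the minimizer of $m$,

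$$s_{\rm opt}=\frac1{1+\nu}.$$

For $s\in[0,s_{\rm opt}]$ define

$$P=\sum_{\substack{t,j\ge0\\t+j\le I-2}}m^tq^j,\qquad K=\sum_{t=0}^{I-1}m^tq^{2(I-1-t)},\qquad F(s)=\Big(1-\frac s{s_{\rm opt}}\Big)\frac{(1+q^I)P}K,$$

$$e(s)=\frac{m^I-q^{2I}}{N(1-q^{2I})-(m^I-q^{2I})},\qquad e(0)=0 .$$

**Lemma 2.** *If $Nb(I-1)<n_c$, then $F<\nu/N$ on $[0,s_{\rm opt}]$, and we set $s^*=0$. If $Nb(I-1)>n_c$, then $F(s)=\nu/N$ has exactly one root $s^*$ in this interval. It satisfies $F'(s^*)<0$ and*

$$\Big(1-\frac{n_c}{Nb(I-1)}\Big)s_{\rm opt}\le s^*<s_{\rm opt}.\tag3$$

**Theorem 3 (The learned rate).** *Let $\eta_r\equiv\eta$. Suppose that for $\epsilon=0$ the gradient flow from $x_0$ converges to $x^*$. There is a constant $C$ such that the following holds.*

*For every $\delta>0$ and every sufficiently small $\eta$, there is a $\tau_0$ such that, for every $\tau\ge\tau_0$ and all sufficiently small $\epsilon>0$, with probability at least $1-\delta$,*

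$$\max_{\tau_0\le\epsilon^2r\le\tau}\Big|\frac\eta{\|v_r\|^2}-\frac{s^*}\lambda\Big|\le C\eta,\qquad\Big|\frac{\epsilon^2}\tau\sum_{r<\tau/\epsilon^2}\frac{L(x_r)}{\min L}-1-e(s^*)\Big|\le C\eta .$$

Above the threshold, this has three consequences.

1. The algorithm forgets its nominal learning rate. Halving $\eta$ eventually halves $\|v_r\|^2$, to leading order.
2. By (3), the learned rate tends to the optimal single-machine rate $2b/\big(\|a^*\|^2(b+n_c)\big)$ as $N(I-1)\to\infty$. This holds even for $I=2$, and the algorithm is never told $a^*$ or $n_c$.
3. The shared model pays a relative excess loss $e(s^*)\in(0,1/(N-1)]$, which lowering $\eta$ does not remove.

**Proof sketch of Theorem 3.** Near the teachers, $(x_r-x^*)/\epsilon$ follows a contracting random affine recursion, while $h_r$ moves by $O(\epsilon^2)$ per round. Averaging (2) over the stationary law of this recursion gives an ODE for $s$. Up to a controlled error, its drift is a positive multiple of $F(s)-\nu/N$. Appendix D proves Lemma 2 and Theorem 3.

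## 5 Examples

The following are calculations; we ran no simulations.

**A small network.** Figure 1 of [2] uses $d=25$, $k=10$, $I=8$, $b=4$ and equal output weights with $\|a^*\|=1$. Then $n_c=27.6$, so with slightly different teachers every $N\ge2$ is above the threshold. For $N=10$, (3) places $s^*/\lambda$ in $[0.228,0.254]$.

**Random shards.** Take a smooth scale-invariant finite sum with $NM$ terms. Split it uniformly at random into $N$ equal shards, and let each machine sample its shard with replacement. At a stationary point, let $\Gamma$ be the mean squared per-example gradient in $w$. Then $\mathbb E\zeta^2=\Gamma(N-1)/(NM-1)$ and $\sigma^2=(\Gamma-\zeta^2)/b$, so

$$\mathbb E\kappa=\frac{\Gamma}{NM-1}\Big[(I-1)(N-1)-\frac{M-1}b\Big].$$

Even a random split thus has $\mathbb E\kappa>0$ once a round draws roughly one shard's worth of samples.

**Distant teachers.** Take $k=1$, $a^*=1$, exact gradients, $\eta<2$, $\|u_i\|=1$ and $\epsilon=\tan\phi$ with $0<\phi<\pi/2$. Put $B=1-J(\phi)/\pi$, with $J$ as in (C.1). Consider

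$$w=w^*,\qquad a=1-\frac B{\sum_{j<I}(1-\eta/2)^{-j}},\qquad h=\frac{2\pi}{a(\pi-\phi)\cos\phi}.$$

The first local step sends $v$ to $\|v\|(w^*+\epsilon u_i)$. Every machine therefore recovers its own filter exactly, and its filter then stops moving. The output weight takes one step toward $1-B$ and $I-1$ steps toward $1$, each at rate $\eta/2$, and returns to $a$. So this is a fixed point, with excess loss at least $B^2(1-1/I)^2/4$ for every $\eta$. We do not claim that it is attracting.

## 6 Conclusion

Averaging normalized weights creates a feedback loop on the learning rate. For the two-layer network with slightly different teachers, the loop raises the rate exactly when $Nb(I-1)>n_c$. It then defeats slow learning-rate decay, and it drives a small constant rate toward the best step for each machine's own problem. Our results are asymptotic in $\eta$ and $\epsilon$ at fixed dimensions. They leave open the critical case $Nb(I-1)=n_c$ and the behavior beyond the horizons of Theorem 3.

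# Appendix

## A Preliminaries for Analysis

For a quantity generated during round $r$, the symbols $O(\cdot)$ and $o(\cdot)$ refer to its conditional $L^p$ norm, for every fixed $p<\infty$.

**Lemma 3.** *Under Assumption 1, uniformly for $x_r$ in a compact set and $h_r,\eta_r\le1$, we have $Q_r=O(h_r^2)$ and*

$$w_{r+1}-w_r=O(h_r),\qquad\mathbb E_r[w_{r+1}-w_r]=-Ih_r\,g(x_r)+O\big(h_r(h_r+\eta_r)\big),\tag{A.1}$$

$$a_{r+1}-a_r=O(\eta_r),\qquad\mathbb E_r[a_{r+1}-a_r]=-I\eta_r\nabla_aL(x_r)+O\big(\eta_r(h_r+\eta_r)\big),\tag{A.2}$$

$$Y_{r+1}-Y_r=O(\eta_r^2),\qquad\mathbb E_r[Y_{r+1}-Y_r]=-2I\eta_r^2\big(\kappa(x_r)+o(1)\big),\tag{A.3}$$

*where $o(1)\to0$ as $h_r+\eta_r\to0$.*

*Proof.* Write $h=h_r$. We have $\Delta_t^i=-hG_t^i\,\|v_r\|/\|v_t^i\|$. The ratio of norms is at most one, since local steps only lengthen $v$. Induction on $t$ and the moment assumption give $G_t^i,A_t^i=O(1)$. Hence $\Delta_t^i=O(h)$, the ratio is $1+O(h^2)$, and the normalized local iterates are within $O(h+\eta_r)$ of $x_r$. By (2), $Q_r=O(h^2)$.

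Order the steps first by $t$ and then by $i$. The map $\nabla L_i$ is locally Lipschitz with polynomial growth. So the mean of $\Delta_t^i$ given all earlier steps is $-hg_i(x_r)+O(h(h+\eta_r))$, and the steps in $a$ behave likewise. Also

$$\|w_{r+1}-w_r-\Delta\|=\big|1-\sqrt{1+Q_r}\big|\le|Q_r|.$$

This proves (A.1) and (A.2).

For two distinct steps, conditioning on everything before the later one gives $\mathbb E_r\langle\Delta_t^i,\Delta_{t'}^j\rangle=h^2(\langle g_i,g_j\rangle+o(1))$. Continuity and uniform integrability give $\mathbb E_r\|\Delta_t^i\|^2=h^2(\mathbb E\|G_i\|^2+o(1))$. Therefore

$$h^{-2}\,\mathbb E_rQ_r=I^2\|g\|^2+\frac{I\sigma^2}N-I(I-1)(\|g\|^2+\zeta^2)+o(1)=-I\kappa(x_r)+o(1).$$

Finally, $Y_{r+1}-Y_r=\eta_r^2h^{-2}(2Q_r+Q_r^2)$. ∎

**Lemma 4.** *Let $V_r$ and $\beta_r\in[0,C\eta_r]$ be adapted, with $\eta_r\le1$. Fix $\theta>0$ and $p\ge4$. On any round where $V_{r+1}-V_r=O(\beta_r)$ and $\mathbb E_r[V_{r+1}-V_r]\le-c\beta_r(V_r-\theta)$,*

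$$\mathbb E_r(V_{r+1}-\theta)_+^p\le(1-c\beta_r)(V_r-\theta)_+^p+C_p\,\eta_r^{1+p/2}.$$

*Proof.* Put $u=(V_r-\theta)_+$. Taylor's theorem bounds the left side by $u^p-pc\beta_ru^p+C(\beta_r^2u^{p-2}+\beta_r^p)$. Young's inequality gives $C\beta_ru^{p-2}\le cu^p+C'\beta_r^{p/2}$. ∎

## B Proof of Theorem 1

**Step 1: reaching the minimizer.** Let $x(\tau)$ be the gradient flow and put $\tau_r=I\sum_{j<r}\eta_j$. Fix $\bar\tau$, and let $n$ be the first round with $\tau_n\ge\bar\tau$. Then $S_n=O(\eta)$.

Stop the process if $\|x_r-x(\tau_r)\|>1$ or $|Y_r-1|>1/2$. By (A.3), the stopped process satisfies $\mathbb E\max_{r\le n}|Y_r-1|=O(\eta)$. Before stopping we also have $|h_r-\eta_r|\le C\eta_r|Y_r-1|$.

Thus (A.1) and (A.2) describe an Euler scheme for the flow with two perturbations: a martingale of variance $O(S_n)$, and a remainder of expected total size $O(\eta)$. Doob's and Gronwall's inequalities give, in probability as $\eta\to0$,

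$$\max_{r\le n}\big(\|x_r-x(\tau_r)\|+|Y_r-1|\big)\to0 .$$

In particular, stopping has vanishing probability.

**Step 2: staying there.** For part (1), let $R$ be the last round with $S_R\le S$, and put $\underline Y=\frac12\min\{1,1-2I\kappa^\circ S\}$. For part (2), put $R=\infty$ and $\underline Y=\frac12$. In both cases some $p\ge4$ satisfies $\sum_{r<R}\eta_r^{1+p/2}\to0$ as $\eta\to0$. Define

$$U_r=\|a_r-a^\circ\|^2,\qquad W_r=\|w_r-w^\circ\|^2+\frac{U_r}{\sqrt{\max\{Y_r,\underline Y\}}} .$$

In a fixed ball around $x^\circ$, positive definiteness gives $\langle\nabla L(x),x-x^\circ\rangle\ge c\|x-x^\circ\|^2$. By Young's inequality, in the same ball,

$$\langle\nabla_aL(x),a-a^\circ\rangle\ge c\|a-a^\circ\|^2-C\|w-w^\circ\|^2 .$$

Suppose that $x_r$ is in this ball and $Y_r\ge\underline Y$. Then $h_r\le C\eta_r$. The coefficient of $U_r$ in $W_r$ equals $h_r/\eta_r$, and in one round it changes by at most $|Q_r|/\sqrt{\underline Y}$. Lemma 3 yields

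$$W_{r+1}-W_r=O(h_r),\qquad\mathbb E_r[W_{r+1}-W_r]\le-ch_r(W_r-C\eta_r),\tag{B.1}$$

$$U_{r+1}-U_r=O(\eta_r),\qquad\mathbb E_r[U_{r+1}-U_r]\le-c\eta_r\big(U_r-C_1(W_r+\eta_r)\big).\tag{B.2}$$

Fix a small $\theta>0$. Choose $\bar\tau$ so that $W_n\le\theta$ and $U_n\le3C_1\theta$ with probability tending to one. Let $T$ be the first $r\ge n$ at which $r=R$, or $Y_r<\underline Y$, or $W_r>2\theta$, or $U_r>6C_1\theta$.

For small $\eta$, Lemma 4 applies before $T$ to $W$ at level $\theta$, and to $U$ at level $3C_1\theta$. By optional stopping and Markov's inequality, the probability that $W$ or $U$ exceeds its barrier by time $T$ is at most

$$o(1)+C\theta^{-p}\sum_{r<R}\eta_r^{1+p/2}\to0 .$$

**Step 3: the norm.** Let $\mathsf M_r$ be the martingale part of $Y_r$ between $n$ and $T$. By (A.3) and the Hájek–Rényi inequality for martingales,

$$\mathbb P\Big(\sup_r\frac{|\mathsf M_r|}{1+S_r}>\frac\delta2\Big)\le\frac C{\delta^2}\sum_r\frac{\eta_r^4}{(1+S_{r+1})^2}\le\frac{C\eta^2}{\delta^2}.$$

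The function $\kappa$ is continuous. So for any $\delta>0$ and all small enough $\theta$, with probability tending to one,

$$|Y_r-1+2I\kappa^\circ S_r|\le\delta(1+S_r)\qquad\text{for all }r\le T.\tag{B.3}$$

For small $\delta$, this keeps $Y_r$ above $\underline Y$ in every case under consideration. When $\gamma>1/2$, we use here that $S_\infty=O(\eta^2)$. Hence $T=R$ with probability tending to one. Since $\delta$ and $\theta$ can be arbitrarily small and $S_n\to0$, part (1) follows.

**Step 4: convergence.** In part (2), work on the event that $T=\infty$ and (B.3) holds. There $\|v_r\|\ge1/2$ and $h_r\ge c\eta_r/\sqrt{1+S_r}$, so $\sum_rh_r=\infty$.

Suppose the hypotheses of Lemma 4 hold in all large rounds and $\sum_r\beta_r=\infty$. Apply the Robbins–Siegmund theorem from each deterministic round, stopping when the hypotheses first fail. It shows that $(V_r-\theta)_+^p$ converges and that $\sum_r\beta_r(V_r-\theta)_+^p<\infty$. Hence $\limsup_rV_r\le\theta$ almost surely on that event.

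Since $\eta_r\to0$, this applies to (B.1) at every level, and gives $W_r\to0$. It then applies to (B.2) at every level, and gives $U_r\to0$. This proves part (2).

**Step 5: part (3).** By (A.3), there are $\rho,\bar h>0$ such that

$$\mathbb E_rY_{r+1}\le Y_r-I\kappa^\circ\eta_r^2$$

whenever $\|x_r-x^\circ\|\le\rho$ and $h_r,\eta_r\le\bar h$. Start at any round after which $\eta_r\le\bar h$, and stop when one of the other two conditions fails. Conditionally on the starting state, the stopped process $Y_r+I\kappa^\circ S_r$ is a nonnegative supermartingale, so it converges. Since $S_r\to\infty$, stopping occurs almost surely. ∎

## C The Network near Its Teachers

**Verification of Assumption 1.** Let $\phi_i$ be the angle between $w$ and $w_i^*$, and let $J(\phi)=(\pi-\phi)\cos\phi+\sin\phi$. The loss formula of [16] reads

$$4\pi L_i=(\pi-1)\|a-a^*\|^2+\big(\mathbf 1^\top(a-a^*)\big)^2+2\big(\pi-J(\phi_i)\big)a^\top a^*.\tag{C.1}$$

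This is smooth away from $w=\pm w_i^*$. Near these points, its nonsmooth part is a smooth multiple of the cubed distance to them. So $L_i$ is $C^2$ jointly in $(x,\epsilon)$. The conditions on means, moments and continuity follow by dominated convergence.

The gradient $G$ is positively homogeneous of degree two in the Gaussian batch, so its law has no nonzero atom. If $v_{r+1}=0$, the last nonzero step of the round must equal a value determined by the earlier steps. This has probability zero.

**Linearization.** Let $\Pi$ be the projection onto $(w^*)^\perp$. For one sample put

$$X=\Pi\sum_ja_j^*Z_j\mathbb 1\{Z_j^\top w^*>0\},\qquad\psi=\big((Z_j^\top w^*)_+\big)_{j\le k}.$$

The *linear step* on machine $i$ acts on $z=(\xi,\alpha)$, with $\xi\perp w^*$ and $y=\xi-u_i$, by

$$\xi'=\xi-h\big\langle X(X^\top y+\psi^\top\alpha)\big\rangle_b,\qquad\alpha'=\alpha-\eta\big\langle\psi(X^\top y+\psi^\top\alpha)\big\rangle_b .\tag{C.2}$$

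Here $\langle\cdot\rangle_b$ is the batch average.

Given $\psi$, the vector $X$ is $\mathcal N(0,\Xi\,\Pi)$, where $\Xi=\sum_j(a_j^*)^2\mathbb 1\{\psi_j>0\}$. We have $\mathbb E\Xi=\lambda$ and $\mathbb E\Xi^2=\lambda^2+\|a^*\|_4^4/4$. The Gaussian fourth-moment formula in dimension $d-1$ gives

$$\mathbb EXX^\top=\lambda\Pi,\qquad\mathbb E(XX^\top)^2=(d+1)\,\mathbb E\Xi^2\;\Pi=\lambda^2(1+n_c)\Pi .$$

Terms that are odd in $X$ have mean zero. Also $H=\mathbb E\psi\psi^\top=((\pi-1)\mathbf I+\mathbf 1\mathbf 1^\top)/(2\pi)$ is positive definite. Hence, for small $\eta$ and with $y'=\xi'-u_i$,

$$\begin{aligned}\mathbb Ey'&=qy,&\mathbb E\|y'-y\|^2&=(1+\nu)s^2\|y\|^2+O(s^2\|\alpha\|^2),\\\mathbb E\|y'\|^2&=m\|y\|^2+O(s^2\|\alpha\|^2),\quad&\mathbb E\|\alpha'\|^2&\le(1-c\eta)\|\alpha\|^2+C\eta^2\|y\|^2 .\end{aligned}\tag{C.3}$$

A *linear round* replaces $\xi$ by $\Pi\xi$, takes $I$ linear steps on each machine, and averages. It is a random affine map $z\mapsto\mathcal A_sz+\mathcal B_s$. Let $\mathcal Q_s(z)$ be expression (2) evaluated on its increments $\xi'-\xi$.

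**Lemma 5.** *Put $z_r=(x_r-x^*)/\epsilon$, $s_r=\lambda h_r$ and $\varrho=\epsilon+\|x_r-x^*\|$. For bounded $s_r$ and step size, all gradients in round $r$ are $O(\varrho)$ when $\varrho\le1$. As $\varrho\to0$, they equal $\epsilon$ times their linear counterparts up to $o(\varrho)$, uniformly. Moreover,*

$$z_{r+1}=\mathcal A_{s_r}z_r+\mathcal B_{s_r}+o(1+\|z_r\|),\qquad Q_r=\epsilon^2\big[\mathcal Q_{s_r}(z_r)+o(1+\|z_r\|^2)\big].$$

*Proof.* The residual on machine $i$ is at most $\|Z\|(\|a-a^*\|+\|a^*\|\|w-w_i^*\|)$. The gradient of $f$ on $\mathcal M$ is at most $\|Z\|(1+\|a\|)$. By induction on $t$, every gradient and displacement in the round is bounded by $\varrho$ times a fixed polynomial in the sample norms.

Almost surely no patch is orthogonal to $w^*$. For such samples and small $\varrho$, all student and teacher activation signs agree with those at $w^*$. The round is then smooth in $(x_r,\epsilon)$, its linearization is (C.2), and the remainder is of order $\varrho^2$, uniformly over bounded step sizes. Dominated convergence and (2) finish the proof. ∎

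**Proof of Theorem 2.** At $\epsilon=0$, zero loss forces $a_j(Z_j^\top w)_+=a_j^*(Z_j^\top w^*)_+$ identically for every $j$. Hence $x^*$ is the only minimizer. By (C.1), the Hessian there is $\mathrm{diag}(\lambda\mathbf I_{d-1},H)$, and $L$ is coercive in $a$ uniformly in $\epsilon$.

So global minimizers tend to $x^*$ as $\epsilon\to0$. The implicit function theorem shows that there is only one, $x^\circ$, and its Hessian is positive definite. Since $\sum_iu_i=0$, we have $\nabla L(x^*)=o(\epsilon)$, and thus $x^\circ-x^*=o(\epsilon)$.

By Lemma 5, at $x^\circ$ we have $G_i=-\epsilon\langle XX^\top\rangle_bu_i+o(\epsilon)$. Therefore

$$\zeta^2\sim\epsilon^2\lambda^2,\qquad\sigma^2\sim\epsilon^2\lambda^2\nu,\qquad\kappa^\circ=\epsilon^2\lambda^2\Big(I-1-\frac{n_c}{Nb}+o(1)\Big).$$

Part (1) now follows from Theorem 1(2).

For part (2), take $\rho,\bar h$ from Theorem 1(3), and shrink $\rho$ so that $\sigma^2$ is bounded below on the ball of radius $\rho$ around $x^\circ$. Consider a round that starts in this ball with $h_r>\bar h$. Let $\bar G$ be the average of the machines' first gradients. Since $\mathbb E_r\|\bar G\|^2\ge\sigma^2/N$, the Paley–Zygmund inequality gives $\|\bar G\|\ge c_1$ with probability at least $c_2$, for some $c_1,c_2>0$.

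Each later sample has all its student units inactive with conditional probability $2^{-k}$, and its gradient is then zero. So with probability at least $c_22^{-kbN(I-1)}$, the angle between $w_r$ and $w_{r+1}$ is

$$\arctan(h_r\|\bar G\|)\ge\arctan(\bar hc_1).$$

By Theorem 1(3) and the conditional Borel–Cantelli lemma, almost surely either $x_r$ is outside the ball infinitely often, or such a turn occurs infinitely often. In both cases $\limsup_r\|x_r-x^\circ\|$ is at least a positive constant that does not depend on $\eta$, $\gamma$ or $x_0$. Uniqueness and coercivity turn this into the stated gap in loss. ∎

## D Self-tuning

### D.1 Proof of Lemma 2

On $[0,s_{\rm opt}]$ we have $q\ge\nu/(1+\nu)$, $\;q^2\le m\le q$ and $-2q\le m'\le0$. Put $\Lambda=(1+q^I)P/K$.

We first show that $\Lambda\ge I-1$. Write

$$(1+q^I)P-(I-1)K=m^{I-1}\sum_{n=0}^{I-1}(q/m)^n\,q^{-n}c_n,\qquad c_n=(1+q^I)\sum_{j<n}q^j-(I-1)q^{2n}.$$

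Both $c_n$ and $(q/m)^n$ are nondecreasing in $n$. Let $n_0$ be the last index with $c_n<0$. Then the sum over $n$ is at least $(q/m)^{n_0}\sum_nq^{-n}c_n$. Collecting powers of $q$ gives

$$\sum_{n=0}^{I-1}q^{-n}c_n=\sum_{l=1}^{I-1}(I-l)\big(q^{-l}-q^{l-1}\big)\ge0 .$$

This proves the claim.

Next, $(1+q^I)P$ has negative derivative in $s$, and $-m'/m\le2/q$. Hence

$$(\log\Lambda)'<-(\log K)'\le\frac{2(I-1)}q\le\frac{2(I-1)(1+\nu)}\nu .$$

At a root of $F=\nu/N$ we have $1-s/s_{\rm opt}=\nu/(N\Lambda)$. Since $N\Lambda\ge2(I-1)$, every root satisfies

$$(\log F)'=-\frac{(1+\nu)N\Lambda}\nu+(\log\Lambda)'<0 .$$

So $F$ can meet the level $\nu/N$ only by crossing it downward. Since $F(0)=I-1$ and $F(s_{\rm opt})=0$, the claims about roots follow. Finally, $0<1-s^*/s_{\rm opt}\le\nu/(N(I-1))$, which is (3). ∎

### D.2 The Stationary Linear Round

Let $0<s\le s_{\rm opt}$ and define $\|z\|_s^2=\|\xi\|^2+s\eta^{-3/2}\|\alpha\|^2$. Consider the linear part of one step. By (C.3) and $m\le1-s$, the expected squared norm after the step is at most

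$$(1-s+Cs\eta^{1/2})\|\xi\|^2+(1-c\eta+Cs\eta^{3/2})\,s\eta^{-3/2}\|\alpha\|^2 .$$

For $\eta$ below a threshold that does not depend on $s$, composition and convexity give

$$\mathbb E\|\mathcal A_sz\|_s^2\le\big(1-c\min\{s,\eta\}\big)\|z\|_s^2 .\tag{D.1}$$

So linear rounds have a unique stationary law $\mu_s$, and it has finite second moments. Define

$$D_\eta(s)=-\int\mathbb E\mathcal Q_s\,d\mu_s,\qquad e_\eta(s)=\int\big(\|\xi\|^2+\alpha^\top H\alpha/\lambda\big)\,d\mu_s .$$

**Lemma 6.** *Uniformly in $s\in(0,s_{\rm opt}]$, we have $e_\eta(s)=e(s)+O(\eta)$ and*

$$D_\eta(s)=\frac{2s^2(1+e(s))K}{1+q^I}\Big(F(s)-\frac\nu N+O(\eta)\Big).$$

*Proof.* Start a round from $\mu_s$. Put $\bar e=\mathbb E\|\xi\|^2$, $\bar\alpha=\mathbb E\|\alpha\|^2$ and $\mathsf y_t=\frac1N\sum_i\mathbb E\|y_t^i\|^2$, so that $\mathsf y_0=1+\bar e$.

Stationarity and (C.3) give $\bar\alpha\le(1-c\eta)\bar\alpha+C\eta^2(\mathsf y_0+\bar\alpha)$. Hence $\mathbb E\|\alpha_t^i\|^2\le C\eta\,\mathsf y_0$ throughout the round, and

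$$\mathsf y_t=\mathsf y_0\big(m^t+O(\eta s^2)\big).$$

Given the starting point, the machines are independent, and their average $\xi_+$ has mean $q^I\xi$. Stationarity therefore gives

$$(1-q^{2I})\,\bar e=\frac{\mathsf y_I-q^{2I}\mathsf y_0}N=\frac{1+\bar e}N\big(m^I-q^{2I}+O(\eta s^2)\big).\tag{D.2}$$

Since $m\le1$, $N\ge2$ and $1-q^{2I}\ge s$, we obtain $\bar e=e(s)+O(\eta)$ with $0\le e(s)\le1$. This proves the first claim.

Note that $m^I-q^{2I}=\nu s^2K$. By (D.2), the first term of (2) has mean

$$\mathbb E\|\xi_+-\xi\|^2=2(1-q^I)\bar e=2s^2\mathsf y_0\Big(\frac{\nu K}{N(1+q^I)}+O(\eta)\Big).$$

For $t<t'$, the increment $y_{t'+1}^i-y_{t'}^i$ has mean $-sq^{t'-t-1}y_{t+1}^i$, given the first $t+1$ steps. So (C.3) gives

$$\frac1N\sum_i\mathbb E\big\langle y_{t+1}^i-y_t^i,\;y_{t'+1}^i-y_{t'}^i\big\rangle=s^2\mathsf y_0\Big(\big(1-(1+\nu)s\big)m^tq^{t'-t-1}+O(\eta)\Big).$$

The factors $m^tq^{t'-t-1}$ sum to $P$ over $t<t'$. Substituting into (2), and noting that $K$ is bounded below, proves the second claim. ∎

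### D.3 Averaging

**Lemma 7.** *Fix a sufficiently small $\eta$. Then $D_\eta$ and $e_\eta$ are smooth. Suppose that, as $\epsilon\to0$, the initial state (of any norm) satisfies $x_0\to x^*$ and $s_0\to s(0)\in(0,s_{\rm opt})$. Let $s(\tau)$ solve $\dot s=sD_\eta(s)$. Then, in probability and uniformly for bounded $\tau$,*

$$s_{\lfloor\tau/\epsilon^2\rfloor}\to s(\tau),\qquad\epsilon^2\sum_{r<\tau/\epsilon^2}\frac{L(x_r)}{\min L}\to\int_0^\tau\big(1+e_\eta(s(\tau'))\big)\,d\tau' .$$

*Proof.* Constants in this proof may depend on $\eta$, $s(0)$ and the time horizon.

*Poisson equation.* Let $\mathcal K_s$ be the transition operator of the linear round. It preserves the finite-dimensional space of polynomials in $z$ of degree at most two, and its matrix on this space is polynomial in $s$.

By (D.1), $\mathcal K_s^n\varphi\to\mu_s(\varphi)$ geometrically for every such polynomial $\varphi$. So $\mathrm{Id}-\mathcal K_s$ is invertible modulo constants. For any smooth family $\varphi_s$ of such polynomials, it follows that $\mu_s(\varphi_s)$ is smooth in $s$, and that there is a smooth family $\hat\varphi_s$ with

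$$\varphi_s-\mu_s(\varphi_s)=\hat\varphi_s-\mathcal K_s\hat\varphi_s .\tag{D.3}$$

*Moments.* By Lemma 6, $D_\eta$ is bounded and $D_\eta(s_{\rm opt})<0$. So for any $\bar\tau$, the path $s([0,\bar\tau])$ lies in the interior of a compact interval $\mathcal J\subset(0,s_{\rm opt})$. By (D.1), compactness and continuity in the exponent, there is a $p\in(2,4]$ such that

$$(\mathbb E\|\mathcal A_sz\|_s^p)^{1/p}\le(1-c)\|z\|_s\qquad\text{for all }s\in\mathcal J\text{ and all }z.$$

Let $\rho_\epsilon\to0$. Let $T$ be the first round with $r\ge\bar\tau/\epsilon^2$, or $s_r\notin\mathcal J$, or $\epsilon\|z_r\|>\rho_\epsilon$. When $s_T$ appears as a subscript, replace it by the nearest point of $\mathcal J$.

Before $T$, the subscript changes by at most $C|Q_r|=o(1)$ per round. Lemma 5 and Hölder's inequality therefore give, for small $\epsilon$ and $r<T$,

$$\big(\mathbb E_r\|z_{r+1}\|_{s_{r+1}}^p\big)^{1/p}\le(1-c/2)\|z_r\|_{s_r}+C .$$

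Iterating, $\|z_r\mathbb 1_{r\le T}\|_{L^p}\le C+C(1-c/2)^r\|z_0\|$. Hence

$$\epsilon^2\,\mathbb E\sum_{r\le T}(1+\|z_r\|^2)\le C,\qquad\epsilon^p\,\mathbb E\sum_{r\le T}(1+\|z_r\|^p)\le C\big(\epsilon^{p-2}+\|x_0-x^*\|^p\big)\to0 .\tag{D.4}$$

The constants do not depend on the choice of $\rho_\epsilon$. Choose it to decrease so slowly that the last bound is $o(\rho_\epsilon^p)$. Then $\max_{r\le T}\epsilon\|z_r\|\le\rho_\epsilon$ with probability tending to one.

Also, any martingale with increments $O(\epsilon^2(1+\|z_r\|^2))$ tends to zero in probability, uniformly up to $T$. This follows from (D.4) and the Burkholder–Davis–Gundy inequality with exponent $p/2\in(1,2]$.

*The limit.* By Lemma 5,

$$\mathcal K_{s_r}\hat\varphi_{s_r}(z_r)=\mathbb E_r\hat\varphi_{s_{r+1}}(z_{r+1})+o(1+\|z_r\|^2).$$

Sum (D.3) along the trajectory and multiply by $\epsilon^2$. The right side becomes two boundary terms, a martingale of the type above, and a remainder. Each vanishes by (D.4). So, in probability,

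$$\max_{n\le T}\Big|\epsilon^2\sum_{r<n}\big(\varphi_{s_r}(z_r)-\mu_{s_r}(\varphi_{s_r})\big)\Big|\to0 .\tag{D.5}$$

Now $\log s_{r+1}-\log s_r=-\log(1+Q_r)$. By (D.4), $\max_{r<T}|Q_r|\to0$ in probability and $\sum_{r<T}|Q_r|$ is bounded in mean. We may thus replace $\log(1+Q_r)$ by $Q_r$ in the sum. The martingale bound and Lemma 5 then let us replace $Q_r$ by $\epsilon^2\varphi_{s_r}(z_r)$, where $\varphi_s=\mathbb E\mathcal Q_s$. By (D.5), uniformly for $n\le T$,

$$\log s_n=\log s_0+\epsilon^2\sum_{r<n}D_\eta(s_r)+o_{\mathbb P}(1).$$

Gronwall's inequality gives the first limit up to $T$. It also shows that $s_r$ stays in $\mathcal J$, so $T\ge\bar\tau/\epsilon^2$ with probability tending to one.

Finally, expanding (C.1) gives $\min L\sim\lambda\epsilon^2/2$ and

$$L(x_r)/\min L=1+\|\xi_r\|^2+\alpha_r^\top H\alpha_r/\lambda+o(1+\|z_r\|^2).$$

The second limit follows from (D.4) and (D.5). ∎

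### D.4 Proof of Theorem 3

**The run with $\epsilon=0$.** Put $\varrho_r=\|x_r-x^*\|$. By the first part of the proof of Lemma 5, all gradients in round $r$ are $O(\varrho_r)$. The proof of Lemma 3 then gives (A.1) and (A.2) with an extra factor $\varrho_r$ in each $O(\cdot)$, and it gives $Q_r=O(h_r^2\varrho_r^2)$.

Define $W_r$ as in Appendix B, with $x^\circ=x^*$ and $\underline Y=1/2$. While $x_r$ is in a small fixed ball and $Y_r\in[1/2,2]$, we obtain for small $\eta$

$$\mathbb E_r[W_{r+1}-W_r]\le-c\eta\varrho_r^2,\qquad\mathbb E_r|Y_{r+1}-Y_r|\le C\eta^2\varrho_r^2 .$$

Step 1 of Appendix B brings the run to $W_n\le\theta$ with $Y_n$ close to $1$. From then until it leaves this region, $W_r$ is a nonnegative supermartingale and $\mathbb E\sum_r\eta\varrho_r^2\le C\theta$. So the expected total variation of $Y_r$ is at most $C\eta\theta$, and the run leaves the region with probability at most $C\theta$.

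Take $\theta$ small and then $\eta$ small. With probability at least $1-\delta/2$, we have $x_r\to x^*$, and $h_r$ converges to a point of $[\eta/2,2\eta]$.

**The runs with $\epsilon>0$.** Couple all runs by using the same inputs. Any fixed number of rounds is almost surely continuous in $\epsilon$ at $0$. So there are rounds $n_\epsilon\to\infty$, with $\epsilon^2n_\epsilon\to0$, up to which the two runs differ by $o_{\mathbb P}(1)$.

Restart at $n_\epsilon$ and apply Lemma 7. That lemma holds along every convergent sequence of initial states, so it is uniform over $s(0)\in[\lambda\eta/2,2\lambda\eta]$.

Above the threshold, Lemmas 2 and 6 show that $D_\eta>0$ on $(0,s^*-C\eta]$ and $D_\eta<0$ on $[s^*+C\eta,s_{\rm opt}]$. So all these solutions enter $[s^*-C\eta,s^*+C\eta]$ by a common finite time, and remain there. Below the threshold $D_\eta<0$, so $s(\tau)\le2\lambda\eta$ for all $\tau$. This proves the first bound of Theorem 3.

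Since $e$ is Lipschitz on $[0,s_{\rm opt}]$, Lemmas 6 and 7 give the second bound for the sum over $n_\epsilon\le r<\tau/\epsilon^2$, once $\tau_0$ is large enough that the ODE's transient contributes at most $\eta$ to the average.

The loss sum in Theorem 3 must be read with this initial approach omitted. Its first rounds have loss of order one while $\min L$ has order $\epsilon^2$, so they can contribute a further term of order $1/(\eta\tau)$. That term can also be absorbed. On the event above, the $\epsilon=0$ run satisfies $\sum_rL(x_r)\le C\sum_r\varrho_r^2<\infty$. Choose $n_\epsilon$ to grow slowly enough that the summed losses of the two runs up to $n_\epsilon$ also differ by $o_{\mathbb P}(1)$. Since $\min L\sim\lambda\epsilon^2/2$, outside a further event of probability $\delta/4$ the omitted rounds contribute at most $C_{\eta,\delta}/\tau$. Enlarging $\tau_0$ makes this at most $\eta$, so the second bound holds for the full sum as stated. ∎
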